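# Exactly unbiased and efficient estimation in a class of heteroscedastic time series models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual estimators of the parameters of an ARCH model are biased, and the known corrections are approximate. It is shown that in first-order models the bias can be removed exactly, at a fixed sample size and at no asymptotic cost. Estimators are constructed whose expectation equals the parameter for every parameter value and every initial state. They are asymptotically efficient on the interior of the strict stationarity region. For the Gaussian ARCH(1) model with finite fourth moment, their variance attains the Cramér–Rao bound asymptotically. The results cover threshold and power models, all polynomials in the parameters, and a dense class of known symmetric noise laws.

## Contents

1. Introduction
2. General assumptions
3. Existence of unbiased estimators
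4. Conditional least-squares estimation without bias
5. Conditional likelihood estimation without bias
6. Some examples

## 1. Introduction

The limit law of an estimator says little about its expectation at a given sample size. For autoregressions this has been a concern since Hurwicz (1950). The remedies include median-unbiased estimators (Andrews (1993)) and numerical constructions of nearly unbiased ones (Müller and Wang (2019), Sørbye, Nicolau and Rue (2020)). For the ARCH model of Engle (1982) and its extensions, the bias has been studied by simulation and by asymptotic expansion; see Engle, Hendry and Trumble (1985) and Linton (1997). Such corrections are not evidence that an exact one exists. When none exists, driving the bias to zero can make the variance explode (Doss and Sethuraman (1989)).

Ngatchou-Wandji (2008) establishes the asymptotic normality of conditional least-squares and likelihood estimators in a general class of heteroscedastic models. His simulations show a bias that disappears only slowly. In a Gaussian ARCH(1) model with slope 0.4, the least-squares estimates average 0.271 for $n=100$ and 0.329 for $n=400$. The likelihood estimates average 0.364 for $n=100$.

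The present paper shows that this bias can be removed entirely. We consider the models

$$X_i=\sigma(\theta;X_{i-1})\varepsilon_i,\qquad \sigma^\delta(\theta;x)=\theta'g(x),\tag{1.1}$$

where $\delta>0$ is known, the $\varepsilon_i$'s are iid and symmetric with a known law, and

$$\text{(S)}\quad g(x)=(1,|x|^\delta)'\qquad\text{or}\qquad\text{(T)}\quad g(x)=\big(1,(x^+)^\delta,(x^-)^\delta\big)'.$$

The Gaussian ARCH(1) model is case (S) with $\delta=2$. For it, and for all $n$ above a fixed integer, we obtain an estimator $\hat\theta_n$ with three properties:

- Its expectation is exactly $\theta$, for all $\theta_0>0$, $\theta_1\ge0$ and all values of $X_0$.
- It has the limit law of the maximum likelihood estimator whenever $\theta_1>0$ and the model is strictly stationary.
- If moreover $3\theta_1^2<1$, its variance is asymptotically the smallest possible for an unbiased estimator.

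To our knowledge, no exactly unbiased fixed-sample estimator was previously known for an ARCH model.

The classical theory of unbiased estimation rests on sufficiency, which is of no help here. The poles of the Gaussian ARCH(1) score almost surely determine the whole path $|X_1|,\ldots,|X_n|$. Our construction starts instead from quadratic identities that estimate $\theta_1X_0^4$ without bias. One cannot divide by $X_0^4$, since $X_0$ may vanish or be arbitrarily small. The main step moves this singularity to the set where many consecutive observations are all zero, and there it is integrable.

Several auxiliary ideas are borrowed. Integration by parts as a source of unbiased estimators is due to Stein; see Hudson (1978) for gamma variables and Gaunt (2018) for products of gamma and beta variables. Two-stage weighted least squares for ARCH models is due to Bose and Mukherjee (2003). Predictable weights were used to reduce bias by Deshpande, Mackey, Syrgkanis and Taddy (2018), and to remove it at a random sample size by Borisov and Konev (1977). Estimating polynomials by products over separate blocks goes back to Halmos (1946).

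Section 2 lists the assumptions. Section 3 constructs an unbiased estimator from a fixed number of observations. Sections 4 and 5 use it to remove the bias of least-squares and likelihood-type estimators. Section 6 gives examples and the limits of the results.

## 2. General assumptions

The parameter set $\Theta$ is defined by $\theta_0>0$ and $\theta_j\ge0$ for $j\ge1$. Put

$$\xi_i=|\varepsilon_i|^\delta,\qquad Y_i=|X_i|^\delta,\qquad g_i=g(X_{i-1}),\qquad h_i=\theta'g_i,$$

so that $Y_i=h_i\xi_i$. Let $\xi$ have the law of $\xi_0$, and put $\mu(z)=E\xi^z$. We assume:

$(\mathcal A_1)$ For some $\eta>0$, $\mu(z)$ is finite for all $z>-\eta$. Moreover $\mu(1)=1$ and $v=\operatorname{Var}\xi>0$.

$(\mathcal A_2)$ The ratio $\mu(z+1)/\mu(z)$ coincides with a rational function $\pi(z)$ that has no pole at an integer.

In Section 5 we also need:

$(\mathcal A_3)$ $E\exp(c\sqrt\xi)<\infty$ for some $c>0$. The variable $\xi$ has a locally absolutely continuous density $f$ on $(0,\infty)$, and the score $\varsigma(y)=-1-yf^{(1)}(y)/f(y)$ satisfies $\iota=E\varsigma^2(\xi)<\infty$.

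These assumptions hold for Gaussian and Laplace noises with $\delta=2$; see Section 6.

We write $E_{\theta,x}$ for expectation given $X_0=x$, and $\mathcal F_i$ for the past up to time $i$. A statistic $T$ is called *unbiased* for $G(\theta)$ if it is integrable and

$$E_{\theta,x}T=G(\theta)\qquad\text{for all }\theta\in\Theta,\ x\in\mathbb R.$$

No stationarity is involved in this definition.

For the asymptotics, note that $h_{i+1}=\theta_0+a_ih_i$ with iid coefficients $a_i$. Here $a_i=\theta_1\xi_i$ in case (S). In case (T), $a_i$ is $\theta_1\xi_i$ or $\theta_2\xi_i$ according to the sign of $\varepsilon_i$. Let $\Theta_{\rm s}$ be the open set on which all coordinates of $\theta$ are positive and $E\log a_0<0$. For $\theta\in\Theta_{\rm s}$ there is a stationary ergodic solution, given by

$$h_i=\theta_0\sum_{j\ge0}a_{i-1}\cdots a_{i-j}.\tag{2.1}$$

All limits are taken under its law. The matrix $J=E[g_0g_0'/h_0^2]$ is continuous in $\theta$. It is positive definite because $\xi$ is not constant. Under $(\mathcal A_3)$, the Fisher information per observation is $\iota J$.

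## 3. Existence of unbiased estimators

**Theorem 3.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $r\ge1$. There exist an integer $\ell$ and a statistic $\check\theta=\check\theta(X_1,\ldots,X_\ell)$ that is unbiased for $\theta$ and satisfies*

$$\big(E_{\theta,x}|\check\theta|^r\big)^{1/r}\le C(\theta)(1+|x|^\delta),\tag{3.1}$$

*where $C(\theta)$ is locally bounded on $\Theta$.*

The proof uses three lemmas, which concern case (S). We write $\omega=\theta_0$ and $b=\theta_1$, so that

$$Y_i=(\omega+bY_{i-1})\xi_i.\tag{3.2}$$

**Lemma 3.1.** *Every element of $V=\mathbb R[b]\,y^2+\mathbb R[b]\,\omega y+\mathbb R[b]\,\omega^2$ is identically equal to $E[Q(Y_0,\ldots,Y_l)\mid Y_0=y]$, for some $l$ and some real quadratic form $Q$.*

*Proof.* Let $\mathcal Q$ be the real subspace of $V$ that has this property. Put $h=\omega+by$ and $d=d(y)=h-y$. Then $y^2,yd,d^2$ is a basis of $V$ over $\mathbb R[b]$. The operator $KF(y)=EF(h\xi)$ is $\mathbb R[b]$-linear on $V$, and $K\mathcal Q\subset\mathcal Q$ by the Markov property. Since $d(h\xi)=bd+(b-1)h(\xi-1)$,

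$$K(y^2)=(1+v)h^2,\qquad K(yd)=bhd+(b-1)vh^2,\qquad K(d^2)=b^2d^2+(b-1)^2vh^2.$$

We have $E[Y_{j+1}-Y_j\mid Y_0=y]=b^jd$, so $\mathbb R[b]\,yd\subset\mathcal Q$. Also $y^2\in\mathcal Q$, hence $h^2\in\mathcal Q$, hence $d^2=h^2-2yd-y^2\in\mathcal Q$.

For $P\in\mathbb R[b]$,

$$K(Pd^2)-K\big((b-1)Pyd\big)=bPd^2-b(b-1)Pyd.$$

Thus $Pd^2\in\mathcal Q$ implies $bPd^2\in\mathcal Q$, and by induction $\mathbb R[b]\,d^2\subset\mathcal Q$.

Finally, $K(Pyd)$ equals $v(b-1)Py^2$ modulo $\mathbb R[b]\,yd+\mathbb R[b]\,d^2$. Hence $(b-1)\mathbb R[b]\,y^2\subset\mathcal Q$. Together with $y^2\in\mathcal Q$, this gives $\mathcal Q=V$. $\square$

The element $b^j\omega^2$ can therefore be estimated from any state. The elements $b^j$ and $b^j\omega$ can be estimated from any nonzero state, by dividing by $y^2$ or $y$. To deal with states near zero we introduce cutoff functions.

Fix an integer $k\ge1$. Let $\mathcal S$ be the space of smooth functions on $[0,\infty)$ that coincide with a polynomial on $[0,1]$ and vanish on $[2,\infty)$. Let $\mathcal S^0$ consist of those that vanish on $[0,1]$. Choose $\chi\in\mathcal S$ equal to 1 on $[0,1]$. For $1\le s\le k$, put

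$$\chi_s=\chi(y_s)\cdots\chi(y_k).$$

Let $\mathcal W_s$ be the real span of the products $b^j\phi_s(y_s)\cdots\phi_k(y_k)$ in which all the $\phi_i$'s belong to $\mathcal S$ and at least one belongs to $\mathcal S^0$. Set $\chi_{k+1}=1$ and $\mathcal W_{k+1}=\{0\}$. None of these functions depends on $\omega$.

For a function $w$ of $(y_s,\ldots,y_k)$, let $\langle w\rangle_s(h)$ be its expectation when $Y_s=h\xi_s$ and the later variables follow (3.2).

**Lemma 3.2.** *For $1\le s\le k$ and each integer $j\ge0$, there are $w,w^*\in\mathcal W_s$ such that, for all $h>0$, $\omega>0$ and $b\ge0$,*

$$\langle y_s^{j+1}\chi_s\rangle_s(h)-\pi(j)\,h\,\langle y_s^j\chi_s\rangle_s(h)=\langle w\rangle_s(h)+h\,\langle w^*\rangle_s(h).\tag{3.3}$$

*Proof.* Let $D=y\,d/dy$. Suppose that the polynomials $\mathsf p,\mathsf q$ satisfy $\mathsf p(z)\mu(z+l)=\mathsf q(z)\mu(z)$ for an integer $l\ge1$. Then every smooth $\phi$ with compact support in $[0,\infty)$ satisfies

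$$E\big[\xi^l\,(\mathsf p(D)\phi)(h\xi)\big]=E\big[(\mathsf q(D)\phi)(h\xi)\big].\tag{3.4}$$

Indeed, by analytic continuation, (3.4) holds for $\phi(y)=y^z$ when $\operatorname{Re}z>-\eta$. For a compactly supported $\phi$, the function $t\mapsto e^{\eta t/2}\phi(e^t)$ is in the Schwartz class. Fourier inversion therefore writes $\phi$ as an integral of powers $y^z$ over $\operatorname{Re}z=-\eta/2$, with rapidly decreasing coefficients. This proves (3.4).

We now prove the following statement by downward induction on $s$.

$(\mathcal H_s)$ For every $N$ there are $\tilde\chi\in\chi_s+\mathcal W_s$ and $w_1,\ldots,w_N\in\mathcal W_s$ such that the $l$th derivative of $\langle\tilde\chi\rangle_s$ is $\langle w_l\rangle_s$, for $1\le l\le N$ and all $\omega,b$.

This is trivial for $s=k+1$. Assume $(\mathcal H_{s+1})$, and take the corresponding $\tilde\chi$ with a number $N'$ of derivatives as large as needed below. Put

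$$\phi(y)=\chi(y)\,\langle\tilde\chi\rangle_{s+1}(\omega+by).$$

This function is smooth and compactly supported. It is the conditional expectation, given $Y_s=y$, of an element of $\chi_s+\mathcal W_s$.

Call *admissible* any combination of $\phi^{(1)},\ldots,\phi^{(N')}$ whose coefficients are real polynomials in $y$. In the Leibniz expansion of such a function, each term has a derivative either on $\chi$ or on $\langle\tilde\chi\rangle_{s+1}$. Derivatives of $\chi$ belong to $\mathcal S^0$, and $(\mathcal H_{s+1})$ handles the other terms. Hence an admissible function is the conditional expectation, given $Y_s=y$, of an element of $\mathcal W_s$.

By $(\mathcal A_2)$, the rational functions $\mu(z+l)/\mu(z)$ have no integer poles. We can therefore choose a real polynomial $\mathsf c$ with $\mathsf c(0)=1$ such that

$$\mathsf q_l(z)=\mathsf c(z+l)\,\mu(z+l)/\mu(z)$$

is a polynomial for $1\le l\le N$. The function $\mathsf c(D)\phi-\phi$ is admissible. So $\mathsf c(D)\phi$ is again the conditional expectation of an element of $\chi_s+\mathcal W_s$. By (3.4),

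$$\frac{d^l}{dh^l}E\big[(\mathsf c(D)\phi)(h\xi)\big]=E\big[\xi^l(\mathsf c(D+l)\phi^{(l)})(h\xi)\big]=E\big[(\mathsf q_l(D)\phi^{(l)})(h\xi)\big].$$

Since $\mathsf q_l(D)\phi^{(l)}$ is admissible, $(\mathcal H_s)$ follows.

To obtain (3.3), write $\pi=\mathsf q/\mathsf p$ in lowest terms, so that $\mathsf p(j)\neq0$. Apply (3.4) with $l=1$ to $y^j\phi$, and multiply by $h$. Up to admissible functions, $\mathsf p(D)(y^j\phi)$ equals $\mathsf p(j)y^j\phi$, and $\mathsf q(D)(y^j\phi)$ equals $\mathsf q(j)y^j\phi$. Dividing by $\mathsf p(j)$ gives (3.3). $\square$

For $1\le t\le k+1$, let $\mathcal M_t$ be the real span of the functions

$$\omega^e\,\phi_1(y_1)\cdots\phi_{t-1}(y_{t-1})\,w,\qquad e\in\{0,1,2\},\quad\phi_i\in\mathcal S,\quad w\in\mathcal W_t.$$

These spaces decrease with $t$, and $\mathcal M_{k+1}=\{0\}$. Let $\mathcal T$ be the space of polynomials of degree at most two in finitely many of $y_{k+1},y_{k+2},\ldots$, whose coefficients are elements of $\mathcal W_1$ that do not involve $b$. The elements of $\mathcal T$ are statistics. They vanish unless $1\le\max_{i\le k}y_i\le2$.

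The next lemma is the main step. What matters in it is that the degree two does not depend on $k$.

**Lemma 3.3.** *For every $W\in\mathcal M_1$ there is $T\in\mathcal T$ such that $E_{\theta,x}T=E_{\theta,x}W$ for all $\theta$ and $x$.*

*Proof.* Call $W$ *replaceable* when such a $T$ exists. If $w\in\mathcal W_1$ does not involve $b$, then $\omega^2b^jw$ is replaceable. Indeed, one takes $T=w\,Q(y_k,y_{k+1},\ldots)$, with $Q$ given by Lemma 3.1. Thus all of $\omega^2\mathcal W_1$ is replaceable.

Assume that all of $\mathcal M_{t+1}$ is replaceable. Each element of $\mathcal S$ is a polynomial times $\chi$, plus an element of $\mathcal S^0$. Hence $\mathcal M_t$ is spanned by $\mathcal M_{t+1}$ and the functions

$$W=u\,P\,\chi_{t+1}.$$

Here $u=\phi_1(y_1)\cdots\phi_t(y_t)$ with $\phi_i\in\mathcal S$ and $\phi_t\in\mathcal S^0$, and $P$ is a polynomial in $y_{t+1},\ldots,y_k,\omega,b$ of degree at most two in $\omega$. Since $\phi_t$ vanishes on $[0,1]$, the factor $u$ absorbs any negative power of $y_t$.

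The conditional expectation of $P$ given $\mathcal F_t$ is a polynomial in $y_t,\omega,b$. Let $F$ be its part of degree at most one in $\omega$. By Lemma 3.1 there is a statistic $T_0$ with $E[T_0\mid\mathcal F_t]=F$ that is a polynomial of degree at most two in $y_{t+1},y_{t+2},\ldots$, with coefficients in $\mathbb R[y_t,y_t^{-1}]$. Then $uT_0\chi_{t+1}\in\mathcal T$.

Put $\bar T_0=E[T_0\mid\mathcal F_k]$. This has degree at most two in $\omega$, because each $Y_i$ with $i>k$ is linear in $(\omega,Y_k)$ for given $b$ and noise. The functions $u\bar T_0\chi_{t+1}$ and $uT_0\chi_{t+1}$ have the same mean. It remains to replace $uG\chi_{t+1}$, where $G=P-\bar T_0$. The polynomial $G$ has degree at most two in $\omega$, and $E[G\mid\mathcal F_t]$ is divisible by $\omega^2$.

Let $e_{sj}=y_s^{j+1}-\pi(j)h_sy_s^j$, where $h_s=\omega+by_{s-1}$. We have the telescoping identity

$$y_s^l-\mu(l)h_s^l=\sum_{j<l}\frac{\mu(l)}{\mu(j+1)}\,h_s^{l-1-j}e_{sj}.$$

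Applying it for $s=k,k-1,\ldots,t+1$ in turn gives a finite sum

$$G=E[G\mid\mathcal F_t]+\sum_{t<s\le k}\sum_jq_{sj}e_{sj},$$

where $q_{sj}$ is a polynomial in $y_t^{\pm1},y_{t+1},\ldots,y_{s-1},\omega,b$. Let $\bar q_{sj}$ be the part of $q_{sj}$ of degree at most one in $\omega$. Then $G-\sum\bar q_{sj}e_{sj}$ is divisible by $\omega^2$ and has degree at most two in $\omega$. It therefore equals $\omega^2L$, with $L$ free of $\omega$. Consequently

$$uG\chi_{t+1}=\omega^2uL\chi_{t+1}+\sum_{s,j}\Big(u\,\bar q_{sj}\prod_{t<i<s}\chi(y_i)\Big)\,e_{sj}\chi_s.$$

The first term belongs to $\omega^2\mathcal W_1$. In each of the other terms, the bracket is $\mathcal F_{s-1}$-measurable. By Lemma 3.2, we may replace $e_{sj}\chi_s$ by $w+h_sw^*$ without changing the mean. The result has degree at most two in $\omega$ and belongs to $\mathcal M_s\subset\mathcal M_{t+1}$. So $W$ is replaceable, and downward induction on $t$ ends the proof. $\square$

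*Proof of Theorem 3.1.* Consider case (S), and choose $k$ with $k\eta>2r$. The function

$$w=-\sum_{s\le k}y_s\,\frac{\partial\chi_1}{\partial y_s}$$

belongs to $\mathcal W_1$. Since $w(\lambda y)=-\lambda\,\frac{d}{d\lambda}\chi_1(\lambda y)$, we have

$$\int_0^\infty w(\lambda y)\,\frac{d\lambda}{\lambda}=1\qquad(y\ne0).\tag{3.5}$$

Let $T_b,T_\omega\in\mathcal T$ replace $bw$ and $\omega w$. They are functions of $Y=(Y_1,\ldots,Y_\ell)$ for some $\ell\ge k$. Define

$$\check b=\int_0^\infty T_b(\lambda Y)\,\frac{d\lambda}{\lambda},\qquad\check\omega=\int_0^\infty T_\omega(\lambda Y)\,\frac{d\lambda}{\lambda^2}.$$

Put $M=\max_{i\le k}Y_i$ and $\Sigma=\sum_{k<i\le\ell}Y_i$. Both integrands vanish unless $1\le\lambda M\le2$. The integrals of their absolute values are therefore at most

$$C(1+\Sigma/M)^2\qquad\text{and}\qquad CM(1+\Sigma/M)^2,\tag{3.6}$$

respectively. By (3.2), there is a polynomial $\Xi$ in $b,\xi_1,\ldots,\xi_\ell$ such that

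$$\Sigma\le(\omega+M)\,\Xi,\qquad M\le(\omega+|x|^\delta)\,\Xi,\qquad M\ge\omega\max_{i\le k}\xi_i.$$

For $0<\eta'<\eta$, Markov's inequality gives $P(\max_{i\le k}\xi_i\le t)\le\mu(-\eta')^kt^{k\eta'}$. Hence $(\max_{i\le k}\xi_i)^{-2}$ has a moment of some order larger than $r$. Since $\Xi$ has all moments, Hölder's inequality bounds the $L^r$ norms of both quantities in (3.6) by $C(\theta)(1+|x|^\delta)$. This proves (3.1).

The sequence $(\lambda Y_i)$ follows (3.2) with parameter $(\lambda\omega,b)$. Hence

$$E_{\theta,x}T_b(\lambda Y)=b\,E_{\theta,x}w(\lambda Y),\qquad E_{\theta,x}T_\omega(\lambda Y)=\lambda\omega\,E_{\theta,x}w(\lambda Y).$$

Fubini's theorem and (3.5) give $E_{\theta,x}\check b=b$ and $E_{\theta,x}\check\omega=\omega$.

In case (T), the signs of the $X_i$'s are iid, uniform and independent of the $\xi_i$'s. Conditionally on $\{X_1,\ldots,X_\ell>0\}$, the variables $Y_2,\ldots,Y_{\ell+1}$ follow (3.2) with parameter $(\theta_0,\theta_1)$, started from $Y_1$. Apply $(\check\omega,\check b)$ to them, and multiply by $2^\ell$ times the indicator of this event. This estimates $(\theta_0,\theta_1)$ without bias and preserves (3.1). Negative signs give $\theta_2$ in the same way. $\square$

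**Remark 3.1.** *Lemma 3.1 alone could not suffice. When $x=0$, the expectation of any polynomial in the observations tends to its constant term as $\theta_0\to0$. Such a statistic cannot be unbiased for $\theta_1$.*

## 4. Conditional least-squares estimation without bias

Let $\check\theta$ and $\ell$ be given by Theorem 3.1 with $r\ge3$, and put $m=\lfloor n^{3/4}\rfloor$. Divide $\{1,\ldots,n\}$ into four consecutive blocks $B_0,B_1,B_2,B_3$, of lengths $m$, $n-2m-\ell$, $m$ and $\ell$. For a vector $\vartheta$ with positive coordinates, define

$$J_j(\vartheta)=\frac1{|B_j|}\sum_{i\in B_j}\frac{g_ig_i'}{(\vartheta'g_i)^2},\qquad V_j(\vartheta)=\frac1{|B_j|}\sum_{i\in B_j}\frac{g_iY_i}{(\vartheta'g_i)^2}.$$

Then $J_j(\vartheta)^{-1}V_j(\vartheta)$ is a weighted conditional least-squares estimator on $B_j$.

Let $\mathbf 1$ be the vector of ones. The pilot estimator $\bar\theta$ is $J_0(\mathbf 1)^{-1}V_0(\mathbf 1)$, with each coordinate projected onto $[1/n,n]$. We take $\bar\theta=\mathbf 1$ if $J_0(\mathbf 1)$ is singular. From now on $J_j$ and $V_j$ are evaluated at $\bar\theta$, and $\bar h_i=\bar\theta'g_i$. Put

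$$H=(J_0+n^{-1}I)^{-1},\qquad R_1=I-HJ_1,\qquad R_2=R_1(I-HJ_2),$$

and, with $\check\theta$ computed on $B_3$,

$$\hat\theta_n=HV_1+R_1HV_2+R_2\check\theta.\tag{4.1}$$

For the finitely many $n\ge\ell$ with $n\le 2m+\ell$, set $\hat\theta_n=\check\theta(X_1,\ldots,X_\ell)$.

**Theorem 4.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Then:*

(i) *For every $n\ge\ell$, $\hat\theta_n$ is unbiased for $\theta$, and $E_{\theta,x}|\hat\theta_n|^r<\infty$.*

(ii) *For $\theta\in\Theta_{\rm s}$, $\ n^{1/2}(\hat\theta_n-\theta)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,vJ^{-1})$.*

(iii) *If moreover $Ea_0^2<1$, then $n\operatorname{Var}(\hat\theta_n)\to vJ^{-1}$.*

*Proof.* Put

$$N_j=V_j-J_j\theta=\frac1{|B_j|}\sum_{i\in B_j}\frac{g_ih_i}{\bar h_i^2}(\xi_i-1).$$

Since $HJ_1+R_1HJ_2+R_2=I$,

$$\hat\theta_n-\theta=HN_1+R_1HN_2+R_2(\check\theta-\theta).\tag{4.2}$$

The quantities $H$, $R_1$, $R_2$ and $g_ih_i/\bar h_i^2$ are bounded by a constant times a power of $n$. In each term of (4.2), the matrix factor is known before the corresponding block begins. The first two terms are thus sums of martingale differences, and they have all moments. The third has conditional mean zero and a finite $r$th moment, by Theorem 3.1 and the Markov property. This proves (i).

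Write $Z_n=O_L(c_n)$ if $\|Z_n\|_p=O(c_n)$ for every finite $p$ under the stationary law, uniformly for $\theta$ in compact subsets of $\Theta_{\rm s}$. We first show that any bounded Lipschitz function $F$ satisfies

$$\frac1{|B_j|}\sum_{i\in B_j}F(g_i)-EF(g_0)=O_L(|B_j|^{-1/2}).\tag{4.3}$$

The argument is a standard one; see Wu (2005). On a compact subset of $\Theta_{\rm s}$ there are $\gamma\in(0,1]$ and $\varrho<1$ with $Ea_0^\gamma\le\varrho$. Truncating (2.1) gives a function $g_i^{[l]}$ of $\varepsilon_{i-l},\ldots,\varepsilon_{i-1}$ such that $E|g_i-g_i^{[l]}|^\gamma\le C\varrho^l$. Hence

$$\big\|E[F(g_i)\mid\mathcal F_{i-l}]-E[F(g_i)\mid\mathcal F_{i-l-1}]\big\|_p\le C_p\varrho^{l/p},\qquad p\ge2.$$

For fixed $l$ these variables are martingale differences in $i$. Burkholder's inequality and summation over $l$ give (4.3).

If $Z_n=O_L(m^{-1/2})$ and $c>0$, the probability of $\{|Z_n|>c\}$ decreases faster than any power of $n$. Such events can be discarded when we bound quantities that are at most a power of $n$.

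By (4.3), $J_0(\mathbf 1)$ is within $O_L(m^{-1/2})$ of a positive definite matrix. By Burkholder's inequality, $V_0(\mathbf 1)-J_0(\mathbf 1)\theta=O_L(m^{-1/2})$. Therefore $\bar\theta-\theta=O_L(m^{-1/2})$. Near $\theta$, the maps $\vartheta\mapsto J_j(\vartheta)$ are Lipschitz with a nonrandom constant. Using (4.3) again, we get

$$J_j-J,\quad H-J^{-1},\quad R_1\ =\ O_L(m^{-1/2}),\qquad R_2=O_L(m^{-1}).\tag{4.4}$$

The ratio $h_i/\bar h_i$ lies between the smallest and the largest of the $\theta_j/\bar\theta_j$, and $g_i/h_i$ is bounded. Burkholder's inequality, applied conditionally on the first block, gives

$$N_2=O_L(m^{-1/2}),\qquad N_1=\frac1{|B_1|}\sum_{i\in B_1}\frac{g_i}{h_i}(\xi_i-1)+O_L\big((mn)^{-1/2}\big).$$

Substituting in (4.2), we obtain

$$\hat\theta_n-\theta=\frac{J^{-1}}{|B_1|}\sum_{i\in B_1}\frac{g_i}{h_i}(\xi_i-1)+O_L(m^{-1})+R_2(\check\theta-\theta).\tag{4.5}$$

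By (3.1) and stationarity, $\check\theta$ is bounded in probability, uniformly on compact subsets of $\Theta_{\rm s}$. Since $m^{-1}=o(n^{-1/2})$ and $|B_1|/n\to1$, part (ii) follows from the central limit theorem for stationary ergodic martingale differences.

If $Ea_0^2<1$, then $Ea_0^p<1$ for some $p\in(2,3)$. By (2.1) and (3.1), $\check\theta\in L^p$. Hölder's inequality shows that the last term of (4.5) is $O(m^{-1})$ in $L^2$. The first term has variance $vJ^{-1}/|B_1|$, which proves (iii). $\square$

**Corollary 4.1.** *Suppose that $\xi$ has a gamma law, as in the Gaussian ARCH(1) model. For $\theta\in\Theta_{\rm s}$, every unbiased estimator $T$ of $\theta$ based on $X_0,\ldots,X_n$ and square integrable under the stationary law satisfies $n\operatorname{Var}(T)\ge vJ^{-1}$. If $Ea_0^2<1$, then $\hat\theta_n$ attains this bound asymptotically.*

*Proof.* The shape parameter of $\xi$ is $1/v$. Given $X_0$, the likelihood ratio of $\vartheta$ to $\theta$ is

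$$\prod_{i\le n}\kappa_i^{1/v}\exp\{-(\kappa_i-1)\xi_i/v\},\qquad\kappa_i=\theta'g_i/\vartheta'g_i.$$

Near $\theta$ we have $|\kappa_i-1|\le C|\vartheta-\theta|$. By dominated convergence, the ratio is differentiable in $L^2$ at $\theta$, with derivative $S=v^{-1}\sum_ig_i(\xi_i-1)/h_i$. Unbiasedness gives $E[TS']=I$, while $\operatorname{Var}(S)=nJ/v$. The Cauchy–Schwarz inequality yields the bound, and Theorem 4.1(iii) gives the last statement. $\square$

**Remark 4.1.** *The proof of part (ii) uses only the tightness of $\check\theta$. If $\hat\theta_n$ is built for one noise law and the true law is another one satisfying $(\mathcal A_1)$, it still has the limit law in (ii), computed under the true noise. Only exact unbiasedness is at risk.*

## 5. Conditional likelihood estimation without bias

When $\xi$ is not gamma, the likelihood estimator can have a smaller asymptotic variance than $\hat\theta_n$. Its precision is also compatible with exact unbiasedness.

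**Theorem 5.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$, and let $G$ be a real or vector-valued polynomial in $\theta$, with Jacobian matrix $\dot G$. There are statistics $T_n$, defined and unbiased for $G(\theta)$ for all $n$ above a fixed integer, such that for every $\theta\in\Theta_{\rm s}$*

$$n^{1/2}\big(T_n-G(\theta)\big)\xrightarrow{\mathcal D}\mathcal N\big(\mathbf 0,\ \dot G(\theta)(\iota J)^{-1}\dot G(\theta)'\big).$$

*Proof.* First fix a polynomial $\varphi$ with $E\varphi(\xi)=0$ and $E[\xi\varphi^{(1)}(\xi)]=1$. The polynomial $\Phi(t)=E\varphi(t\xi)$ satisfies $\Phi(1)=0$ and $\Phi^{(1)}(1)=1$. Let $N$ be the larger of the degrees of $\varphi$ and $G$.

Keep $B_0$, $\bar\theta$ and $H$ as in Section 4. Reserve $N$ final blocks of length $m$, and let $B_1$ be the remaining middle block. Let $\hat\theta^{[l]}$ be the estimator of Theorem 4.1, with $r\ge\max(N,3)$, computed on the $l$th final block. Put $u_i=g_i/\bar h_i$, and define the random polynomial

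$$P(\tau)=G(\bar\theta+\tau)-\dot G(\bar\theta)H\,\frac1{|B_1|}\sum_{i\in B_1}u_i\,\Phi(1+u_i'\tau).$$

Its coefficients are known at the end of $B_1$, and they are bounded for fixed $n$.

Let $P^*$ be obtained from $P$ by replacing each monomial $\tau_{j_1}\cdots\tau_{j_d}$ by $\prod_{l\le d}(\hat\theta^{[l]}-\bar\theta)_{j_l}$. This variable is integrable by Hölder's inequality. Conditioning on the blocks in turn shows that its conditional mean at the end of $B_1$ is $P(\theta-\bar\theta)$. Define

$$T_n^\varphi=P^*+\dot G(\bar\theta)H\,\frac1{|B_1|}\sum_{i\in B_1}u_i\,\varphi(Y_i/\bar h_i).$$

Since $1+u_i'(\theta-\bar\theta)=h_i/\bar h_i$,

$$T_n^\varphi-G(\theta)=\big[P^*-P(\theta-\bar\theta)\big]+\dot G(\bar\theta)H\,\frac1{|B_1|}\sum_{i\in B_1}u_i\big[\varphi(\xi_ih_i/\bar h_i)-\Phi(h_i/\bar h_i)\big].$$

The last sum consists of martingale differences. Hence $T_n^\varphi$ is unbiased for all $n$ large enough for the blocks to exist.

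By (4.4), the linear coefficient $\dot G(\bar\theta)(I-HJ_1)$ of $P$ is $O_P(m^{-1/2})$. Its higher coefficients are $O_P(1)$. By (4.5), $\hat\theta^{[l]}-\bar\theta=O_P(m^{-1/2})$, and the same holds for $\theta-\bar\theta$. Thus $P^*-P(\theta-\bar\theta)=O_P(m^{-1})$.

In the martingale term, $\sup_i|h_i/\bar h_i-1|$ is bounded by a function of the first block that tends to zero in probability. A conditional variance bound therefore gives

$$n^{1/2}\big(T_n^\varphi-G(\theta)\big)=\dot G(\theta)J^{-1}n^{-1/2}\sum_{i=1}^n\frac{g_i}{h_i}\varphi(\xi_i)+o_P(1).\tag{5.1}$$

All these bounds are uniform on compact subsets of $\Theta_{\rm s}$.

It remains to choose $\varphi$. Integration by parts gives $E[\xi\varphi^{(1)}(\xi)]=E[\varphi(\xi)\varsigma(\xi)]$ for every polynomial. In particular $E\varsigma(\xi)=0$ and $\iota>0$. The symmetric variable $\pm\sqrt\xi$ has an exponential moment, so polynomials are dense in $L^2$ of its law. Taking even parts, polynomials in $\xi$ are dense in $L^2$ of the law of $\xi$. After centering and rescaling, we obtain polynomials $\varphi_j\to\varsigma/\iota$ in $L^2$ that satisfy the two initial conditions.

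Let $(K_j)$ be increasing compact sets with union $\Theta_{\rm s}$. Choose increasing integers $n_j$ such that, for $n\ge n_j$, the statistic $T_n^{\varphi_j}$ is unbiased and the remainder in (5.1) exceeds $1/j$ with probability at most $1/j$, uniformly on $K_j$. Put $T_n=T_n^{\varphi_j}$ for $n_j\le n<n_{j+1}$.

Replacing $\varphi_j$ by $\varsigma/\iota$ changes the main term of (5.1) by at most $C\|\varphi_j-\varsigma/\iota\|_2$ in $L^2$. The martingale central limit theorem ends the proof. $\square$

## 6. Some examples

For Gaussian noise and $\delta=2$, $\xi$ is gamma and $\pi(z)=2z+1$. Here $v=2$ and $\iota=1/2$, and in case (S) the condition $Ea_0^2<1$ reads $3\theta_1^2<1$. This gives the three statements of Section 1. They apply to all the pure ARCH(1) designs simulated by Ngatchou-Wandji (2008). Theorem 5.1 also gives unbiased efficient estimators of the volatility forecasts

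$$\theta_0(1+\theta_1+\cdots+\theta_1^{j-1})+\theta_1^jx^2,$$

at any fixed horizon $j$ and state $x$.

For standardized Laplace noise and $\delta=2$, $\pi(z)=(2z+1)(z+1)$. Theorem 4.1 gives the asymptotic variance $5J^{-1}$, and Theorem 5.1 gives the efficient variance $4J^{-1}$.

For any $\delta$, a noise density proportional to $\exp(-c|x|^\delta)$ makes $\xi$ gamma. Corollary 4.1 then covers the corresponding power and threshold ARCH(1) models.

More generally, let $\xi$ be a finite mixture of gamma laws with shapes $\frac12+j$, weights $p_j$ and a common scale $c$. With $(z)_j$ denoting the rising factorial,

$$\pi(z)=c\Big(z+\frac12\Big)\frac{\mathsf q(z+1)}{\mathsf q(z)},\qquad\mathsf q(z)=\sum_jp_j\frac{(z+\frac12)_j}{(\frac12)_j}.$$

Assumptions $(\mathcal A_1)$ and $(\mathcal A_3)$ hold once the mean is normalized. Assumption $(\mathcal A_2)$ holds for all weights outside countably many hyperplanes. As $c\to0$, the gamma law of shape $\frac12+\lfloor t/c\rfloor$ and scale $c$ concentrates at $t$. Hence the noises covered by all three theorems are weakly dense among the symmetric laws with $E|\varepsilon_0|^\delta=1$.

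**Remark 6.1.** *Some knowledge of the noise is necessary. Take case (S) with $\delta=2$, $x=1$ and $\theta_0=1-\theta_1$. Let $\varepsilon_i$ be standard Gaussian with probability $p$, and a uniform random sign otherwise. The expectation of an integrable statistic is a polynomial in $p$. If it equals $\theta_1$ for all $p\in(0,1)$, it also does so at $p=0$. But at $p=0$ the observations are iid signs, whatever $\theta_1$ is. So no estimator is unbiased over this family of noises.*

**Remark 6.2.** *The theorems concern models of order one with zero conditional mean. We have not settled the ARCH($q$) models with $q\ge2$, the AR–ARCH models, or Student noise. The construction of Section 3 is effective, but we have not tried to make $\ell$ or $C(\theta)$ small, and we make no claim about performance in short samples.*
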